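\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem*{example}{Example 1}

\newcommand{\game}{\mathcal{G}}
\newcommand{\dist}[1]{\mathcal{D}(#1)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Inf}{\mathsf{Inf}}
\newcommand{\Pay}{\mathsf{Pay}}
\newcommand{\lV}{\underline{V}}
\newcommand{\uV}{\overline{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Synthesis of Near-Optimal Deceptive Strategies in $\omega$-Regular Games with Two-Sided Incomplete Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

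\begin{document}
\maketitle

\begin{abstract}
How well can a player exploit a secret against an opponent who suspects it and has secrets of his own? We study finite concurrent stochastic games in which a hidden world is drawn once from a finite set. The world determines the action sets of both players, the transition probabilities and an $\omega$-regular goal. Each player receives private information about it at the start, and afterwards states and actions are public. Such a game need not have a value. We prove that, for rational data, the supremum of the winning probabilities that a player can guarantee is nevertheless computable to any precision, and that a strategy attaining it to that precision can be synthesized as a program. No discounting, stopping or ergodicity assumption is needed. We prove termination but give no bound on the running time. The proof reduces private goals exactly to public ones, and then bounds the value with local semialgebraic barriers on the space of beliefs. As a consequence, the achievable sets of concurrent games with several $\omega$-regular goals and several environments can be approximated. We also show that, when actions are not public, a game can fail to have a value even though both players always learn who won. This answers a question of Shmaya.
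\end{abstract}

\section{Introduction}

In a game on a graph, a player P1 (she) tries to satisfy a temporal goal against an adversary P2 (he). In security applications the players seldom know the same things about the game. One of them may have an undisclosed capability, a better model of the dynamics, or an undisclosed goal. Kulkarni and Fu \cite{KF} study the first case in deterministic turn-based reachability games. Their P2 is unaware of some of P1's actions until they are revealed, and he plays the moves that look safe to him. They show that P1 gains nothing from this for sure winning, and that she can gain for almost-sure winning if P2 randomizes over all of those moves.

That gain depends on P2 suspecting nothing. A wary P2 knows which capabilities P1 might have, hedges among them, and draws conclusions from all of her moves. Against him secrecy never helps for almost-sure winning, because he might guess the secret. It can still raise the probability of winning a great deal. This leads to the question of this paper: \emph{can we compute how much P1 can guarantee against every opponent, when both sides may hide actions, dynamics and goals, and can we synthesize a strategy that guarantees it?}

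There are three obstacles. First, treating the secret as a hidden part of the state gives a game of imperfect information, and in that class even the one-player reachability value cannot be approximated \cite{MHC}. Second, with private goals the game need not have a value, so strategies of P2 cannot certify that a strategy of P1 is nearly optimal. Third, information can leak arbitrarily slowly for an unbounded time, so the errors made by rounding beliefs to a grid can accumulate.

We answer the question positively (Theorem~\ref{thm:main}). The result covers every finite concurrent stochastic game with rational data and $\omega$-regular goals in which the hidden information is fixed at the start and ranges over a finite set, and in which states and actions are public. The proof has three parts.
\begin{enumerate}
\item We construct a \emph{claim game} whose goal is public and whose value is exactly what P1 can guarantee in the original game.
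\item We show that games with a public parity goal have a value, and that near-optimal strategies can be synthesized if values can be computed.
\item We compute these values. We list finitely describable local tests and prove that a sufficiently regular function that passes them all cannot exceed the value. The key observation is that, at almost every belief, two states with the same regularized value have the same second-order expansion. This lets us control slow leaks of information.
\end{enumerate}
The algorithm terminates by a compactness argument, and we obtain no complexity bound. The strategies may use unbounded memory.

\subsection{Related Work}

Action deception was extended to concurrent stochastic games in \cite{SHF}, where a lower bound on its value is optimized under a model of how the opponent reacts. We use Harsanyi's model of types \cite{Har} and require no model of the opponent's reasoning.

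With complete information, values of concurrent parity games can be approximated \cite{dAM}, by a recent result even in polynomial time \cite{Asa}. The closest algorithmic work on hidden information concerns multiple-environment Markov decision processes \cite{RS}, whose parity values can be approximated \cite{CDRS,BR}. They are the case of our model in which P2 has no moves and P1 has no private information. For turn-based stochastic games with several reachability goals, the achievable set can be approximated \cite{CFKSW,ACKWW}. Corollary~\ref{cor:multi} extends both of these approximability results to concurrent games with $\omega$-regular goals, without complexity bounds. For hidden states that change over time, long-run average values can be approximated under a Doeblin condition \cite{CLSZ}.

Games with incomplete information have mostly been studied with long-run average payoffs. It is classical that their lower and upper values can differ \cite{AM,Sor}. Existence results are known for recursive games with one informed player \cite{RV} and for absorbing games with private information on both sides \cite{Zil}. The lower value of repeated games with one informed player and tail-measurable payoffs is studied in \cite{CLS}. We know of no published algorithm for general game graphs with $\omega$-regular goals and private information on both sides.

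We borrow several ideas. Waiting until the opponent's information has been used up is standard in this theory \cite{AM,Sor}. Auxiliary games with announcements appear in \cite{Mar}, and vectors of promised payoffs go back to \cite{Bla,DM}. Parity values were expressed as nested limits of discounted values in \cite{dAHM}, and real algebraic geometry was brought to stochastic games in \cite{BK}. From the theory of viscosity solutions we take regularization by convolution, Jensen's lemma \cite{Jen,CIL} and perturbed test functions \cite{Eva}. Comparison arguments of this kind were applied to repeated games in \cite{CLaS}.

\paragraph{Structure of this paper.}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:model} states the problem and the main theorem. Sections~\ref{sec:claim}, \ref{sec:public} and \ref{sec:value} contain the three parts of the proof. Section~\ref{sec:cons} combines them and discusses consequences and limits. Section~\ref{sec:concl} concludes.

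\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.} We write $\dist{Z}$ for the distributions on a finite set $Z$. For vectors, $|\cdot|$ is the $\ell_1$ norm, $\|\cdot\|$ is the Euclidean norm, $\odot$ is the coordinatewise product, and $\mathbf 1$ is the all-ones vector. Lipschitz constants refer to $|\cdot|$. For a finite set $\Theta$ let $\Delta=\dist\Theta$. Interior, boundary, balls and Lebesgue measure are taken in the affine hull of $\Delta$. A function $u$ on $\Delta$ is extended to $\R_+^\Theta$ by $u(m)=|m|\,u(m/|m|)$ and $u(0)=0$. Supremum norms $\|\cdot\|_\infty$ of such functions are taken over $\Delta$.

A \emph{parity condition} gives each state a priority in $\mathbb N$. It holds on a play if the largest priority seen infinitely often is even. Every $\omega$-regular set is recognized by a deterministic parity automaton, which can be constructed effectively \cite{GTW}.

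Besides the finite minimax theorem, L\'evy's upward martingale theorem and Lebesgue's density theorem, we use two classical results.
\begin{itemize}
\item \emph{Tarski's theorem} \cite{BPR}. The first-order theory of the ordered field $\R$ with real algebraic constants is decidable. Points with algebraic coordinates are dense in every set definable in this theory.
\item \emph{Alexandrov's theorem} \cite[Appendix]{CIL}. A convex function on an open convex set has a second-order Taylor expansion at almost every point.
\end{itemize}

\section{Games with Two-Sided Incomplete Information}\label{sec:model}

\begin{definition}[Game]\label{def:game}
A game is a tuple $\game=\langle S,A_1,A_2,\Theta,I,J,X,Y,T,r\rangle$, where
\begin{itemize}
\item $S$, $A_1$, $A_2$ and $\Theta$ are finite sets of states, actions of P1, actions of P2, and \emph{worlds};
\item $I$ and $J$ are partitions of $\Theta$ into \emph{types} of P1 and of P2, and $i(\theta)$ and $j(\theta)$ are the types that contain $\theta$;
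\item $X(s,i)\subseteq\dist{A_1}$ and $Y(s,j)\subseteq\dist{A_2}$ are nonempty polytopes, the mixed actions available to each type at $s$;
\item $T_\theta(\cdot\mid s,a,b)\in\dist S$ is the transition law in world $\theta$, defined for all $s,a,b$;
\item $r(\theta,O)\in[0,1]$ is P1's payoff in world $\theta$ when $O\subseteq S$ is the set of states visited infinitely often.
\end{itemize}
The game is \emph{rational} if $T$, $r$ and the vertices of the polytopes are rational.
\end{definition}

\begin{assumption}[Information Structure]\label{ass:info}
The world $\theta$ is drawn once from a prior $p\in\Delta$. P1 is told $i(\theta)$ and P2 is told $j(\theta)$. In each round the players choose mixed actions simultaneously. Both then observe the two realized actions and the new state, and nothing else.
\end{assumption}

A \emph{play} is a sequence $\omega=s_0a_0b_0s_1\ldots$ in which every transition has positive probability in some world. The set of states it visits infinitely often is $\Inf(\omega)$. A \emph{history} $h$ is a prefix of a play that ends in a state $s_h$. Strategies are maps with $\sigma(i,h)\in X(s_h,i)$ and $\tau(j,h)\in Y(s_h,j)$. We also allow private random memory. This adds no power: averaging over the memory, conditionally on the type and the history, gives an equivalent strategy \cite{Kuh}, and the polytopes are convex.

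For weights $m\in\R_+^\Theta$, define
\[
\Pay(s,m,\sigma,\tau)=\sum_\theta m(\theta)\,\E^{\sigma,\tau}_{s,\theta}\big[r(\theta,\Inf(\omega))\big],\qquad
\lV=\sup_\sigma\inf_\tau\Pay,\qquad \uV=\inf_\tau\sup_\sigma\Pay .
\]
The \emph{lower value} $\lV(s,m)$ and the \emph{upper value} $\uV(s,m)$ are positively homogeneous and $1$-Lipschitz in $m$. When they agree, we call them the \emph{value} $V$. A strategy $\sigma$ \emph{guarantees} $v$ if $\Pay\ge v$ for every $\tau$.

Given $s$, $m$ and $\sigma$, we attach weights to the histories from $s$ by
\begin{equation}\label{eq:weights}
m_s=m,\qquad m_{habs'}(\theta)=m_h(\theta)\,\sigma(i(\theta),h)(a)\,T_\theta(s'\mid s_h,a,b),
\end{equation}
and write $m_h(j)=\sum_{\theta\in j}m_h(\theta)$. These weights leave out P2's probabilities, so $\sum_{a,s'}|m_{habs'}|=|m_h|$ for each $b$.

The model includes the following situations.
\begin{itemize}
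\item \emph{Private actions.} Let $X(s,i)$ consist of the distributions on the actions that type $i$ has.
\item \emph{Private goals.} Given an $\omega$-regular goal for each world, take the product of the graph with their deterministic automata.
\item \emph{Unaware opponents.} Record P2's perception from \cite{KF} in the state, and give him a type that is confined to one distribution on the moves he perceives as safe. His other types may be unrestricted.
\item \emph{Unobserved actions in turn-based stochastic games}, a direction proposed in \cite{KF}. Suppose that goals depend only on states, and that the player who moves knows the successor distributions of his or her actions. Treat the successor state as the public action, and take the convex hull of those distributions as the polytope.
\end{itemize}

\begin{example}[Part A]
P2 must send P1 to one of two doors. She has a private action that opens exactly one of them, each with prior probability $1/2$, and she wins if she gets through. She surely loses against a P2 who knows her action set. Against a wary P2 who does not know it, she wins with probability $1/2$.
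\end{example}

\begin{example}[Part B]
There are three equally likely worlds, and only P1 knows $\theta$. In each round she names a world, and then P2 passes or guesses $\theta$. A guess ends the game, and P1 wins if it is wrong. If P2 never guesses, she wins if she eventually always names $\theta$.

Fix $\sigma$, and let $\alpha$ be her winning probability when P2 never guesses. If he instead guesses her latest name at a late round, he is right with probability at least $\alpha-o(1)$. Since $\min(\alpha,1-\alpha)\le1/2$, we get $\lV\le 1/2$. Now fix $\tau$, and take a finite sequence of names that maximizes, up to $\eps$, the probability of a guess during the sequence. P1 plays it in every world and then names $\theta$ forever. She wins with probability at least $2/3-\eps$. So $\uV\ge2/3$, and the game has no value.
\end{example}

\begin{problem}\label{prob}
Given a rational game under Assumption~\ref{ass:info}, a state $s$, a rational prior $p$ and a rational $\eps>0$, compute a rational number within $\eps$ of $\lV(s,p)$, and a program for a strategy of P1 that guarantees $\lV(s,p)-\eps$. The program must map each type and history to a rational mixed action.
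\end{problem}

\begin{theorem}\label{thm:main}
There is an algorithm that solves Problem~\ref{prob}. The same holds for P2 and the upper value.
\end{theorem}

\section{The Claim Game}\label{sec:claim}

A game has a \emph{public goal} if its payoff is the indicator of one set of plays, the same in every world. We make the goal public by letting P1 predict the outcome and letting P2 accept her prediction.

\begin{definition}[Claim Game]
The game $\game^*$ is played like $\game$, with two extra public moves before each round $n$.
\begin{enumerate}
\item P1 announces a \emph{claim} $M_n\subseteq 2^S$, which may be empty.
\item P2 either continues or \emph{settles} on some $O\in M_n$. If he settles, the game moves to a winning sink for P1 with probability $r(\theta,O)$, and to a losing sink otherwise.
\end{enumerate}
If P2 never settles, P1 wins if and only if the underlying play $\omega$ of $\game$ satisfies $\Inf(\omega)\in M_n$ for infinitely many $n$.
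\end{definition}

The goal of $\game^*$ is public and $\omega$-regular. After a product with a deterministic automaton, $\game^*$ is a game in the sense of Definition~\ref{def:game} with a public parity goal.

\begin{proposition}\label{prop:claim}
For every state and prior, $\lV_{\game^*}\le\lV_{\game}\le\uV_{\game^*}$. Moreover, a strategy of P1 in $\game^*$ can be effectively converted into one that guarantees at least as much in $\game$.
\end{proposition}

\begin{proof}
\textbf{First inequality.} Given $\sigma^*$ in $\game^*$, let $\sigma$ simulate it, drawing the claims privately and assuming that P2 always continues. Averaging out the claims takes a finite sum at each history, so the conversion is effective.

Fix $\tau$ in $\game$ and $\eps>0$. Since $\Inf(\omega)$ is a measurable function of the play, there are $N$ and a function $\hat O$ of the first $N$ rounds with $\Pr^{\sigma,\tau}(\hat O\ne\Inf(\omega))\le\eps$. Let $\tau^*$ follow $\tau$ and settle on $\hat O$ at the first round $n>N$ with $\hat O\in M_n$. Couple the two games, continuing the play of $\game$ after a settlement. Suppose that $\hat O=\Inf(\omega)$. If P2 settles, P1 receives $r(\theta,\Inf(\omega))$ in expectation. If he does not, she loses. Hence $\Pay(\sigma^*,\tau^*)\le\Pay(\sigma,\tau)+\eps$.

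\textbf{Second inequality.} Let $\sigma$ guarantee $v$ in $\game$, and fix $\tau^*$ in $\game^*$ and $\eps>0$. We construct a reply $\sigma^*$ to $\tau^*$ with payoff at least $v-(2+|J|)\eps$.

Use the weights \eqref{eq:weights} of $\sigma$, with $m=p$. Conditionally on $h$ and on P2's type $j$, the world has law $m_h(\theta)/m_h(j)$ on $j$, whatever strategy P2 uses. When $m_h(j)>0$, let $r_h(j,O)$ be the mean of $r(\theta,O)$ under this law. Let $b_h(j)$ be the infimum of P1's conditional expected payoff in $\game$ over all continuation strategies of type $j$.

The strategy $\sigma^*$ chooses actions as $\sigma$ does. After the history $h$ of $\game$, every type of P1 announces
\[
M_h=\{O:\ b_h(j)\le r_h(j,O)+\eps\ \text{ for all $j$ with }\pi_h(j)>\eps\}.
\]
Here $\pi_h(j)$ is the probability of type $j$ under $(\sigma^*,\tau^*)$, given that $h$ is reached without a settlement. It depends only on earlier claims, so this is a valid recursion. If $h$ is reached with probability zero, put $M_h=\emptyset$.

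We first show that P1 wins almost every play without a settlement. Let $\tau^c$ be the strategy in $\game$ that chooses the actions $\tau^*$ would choose after these claims, had P2 always continued. For a type $j$ of positive prior, let $Q_j$ be the law of $(\theta,\omega)$ under $(\sigma,\tau^c)$ given $\theta\in j$. Write $h_n$ for the prefixes of $\omega$. We have $b_{h_n}(j)\le\E_{Q_j}[r\mid h_n]$. By L\'evy's theorem, both $\E_{Q_j}[r\mid h_n]$ and $r_{h_n}(j,\Inf(\omega))$ converge $Q_j$-almost surely to $\sum_\theta Q_j(\theta\mid\omega)\,r(\theta,\Inf(\omega))$. So
\[
Z_j=\{\omega:\ b_{h_n}(j)>r_{h_n}(j,\Inf(\omega))+\eps\ \text{ for infinitely many }n\}
\]
is $Q_j$-null. In $\game^*$, the law of $\omega$ on the event that $\theta\in j$ and P2 never settles is dominated by $Q_j$. Thus the public event ``no settlement and $\omega\in Z_j$'' meets $\{\theta\in j\}$ in a null set. By L\'evy's theorem again, $\pi_{h_n}(j)\to0$ almost surely on this public event. It follows that almost every unsettled play has $\Inf(\omega)\in M_{h_n}$ for all large $n$.

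Now let $\tau$ be the strategy in $\game$ that computes the claims and simulates $\tau^*$. When $\tau^*$ would settle at $h$, it switches to a continuation with conditional payoff at most $b_h(j)+\eps$. Then
\[
v\le\Pay(\sigma,\tau)\le\Pr(\text{no settlement})+\E\big[(b_h(j)+\eps)\,\mathbf 1_{\text{settlement}}\big].
\]
For each $j$, the probability that $\theta\in j$ and a history with $\pi_h(j)\le\eps$ is reached is at most $\eps$, as one sees by summing over the first such histories. Outside these $|J|$ events, a settlement on $O\in M_h$ has $b_h(j)\le r_h(j,O)+\eps$, and $r_h(j,O)$ is P1's conditional payoff in $\game^*$. Therefore $v\le\Pay(\sigma^*,\tau^*)+(2+|J|)\eps$.
\end{proof}

\begin{example}[Part C]
In Part B, let P1 draw one name, equal to $\theta$ with probability $1/2$ and to each other world with probability $1/4$, and repeat it forever. In the claim game she claims exactly this outcome once she has played the name, and she claims the resulting outcome after any guess. Continuing forever now loses for P2. Settling or guessing gives her at least $1/2$. So $\lV_\game=1/2$.
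\end{example}

\section{Synthesis of Strategies for Public Goals}\label{sec:public}

In this section and the next, the goal is a public parity condition $W$. We designate two sets of \emph{terminal} states, each closed under transitions. One has only even priorities and contains an absorbing state $\top$. The other has only odd priorities and contains an absorbing state $\bot$. Such states can always be added.

A strategy will carry a vector of promises, one for each type of P2. For $q\in\R_+^J$, let $qm$ be the vector $\theta\mapsto q(j(\theta))\,m(\theta)$.

\begin{definition}[Certificate]
An \emph{$\eps$-certificate} for $W$ from $(s,m)$ with \emph{promise} $z\in\R^J$ consists of a strategy $\sigma$, with its weights \eqref{eq:weights}, and labels $z_h\in\R^J$ and $e_h\ge0$ on the histories from $s$, such that $z_s=z$ and:
\begin{enumerate}
\item[(C1)] $z_h(j)\le m_h(j)$ for all $h,j$;
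\item[(C2)] $z_h(j)\le e_h|m_h|+\sum_b y(b)\sum_{a,s'}z_{habs'}(j)$ for all $h,j$ and $y\in Y(s_h,j)$;
\item[(C3)] the numbers $e_h$ sum to at most $\eps$ along every play;
\item[(C4)] along every play outside $W$, $z_h\le0$ for all sufficiently long prefixes $h$.
\end{enumerate}
A vector $z$ is \emph{feasible} at $(s,m)$ for a function $F$ if $\ip qz\le F(s,qm)$ for all $q\in\dist J$.
\end{definition}

\begin{lemma}\label{lem:sound}
The strategy of an $\eps$-certificate guarantees $\sum_jz(j)-|J|\eps|m|$, and $z-\eps|m|\mathbf 1$ is feasible for $\lV$.
\end{lemma}

\begin{proof}
Fix $\tau$ and $j$. Let $\tau_j(h)$ be the product of the probabilities with which type $j$ chooses P2's actions in $h$. The numbers $\tau_j(h)|m_h|$ define a measure of mass $|m|$ on plays. The numbers $\tau_j(h)m_h(j)$ define the measure $Q_j=\sum_{\theta\in j}m(\theta)\Pr^{\sigma,\tau}_{s,\theta}$. Iterating (C2) for $N$ rounds and applying (C3) and (C1) gives
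\[
z(j)\le\eps|m|+\sum_{h\text{ of $N$ rounds}}\tau_j(h)z_h(j)\le\eps|m|+Q_j\{z_{h_N}\not\le0\}.
\]
By (C4), the upper limit of the last term is at most $Q_j(W)$. So $Q_j(W)\ge z(j)-\eps|m|$ for all $j$ and $\tau$. Both assertions follow by taking weighted sums over $j$.
\end{proof}

The \emph{rank} of a game is the number of distinct priorities of nonterminal states that lie on cycles. Let $d$ be at least as large as all of these priorities. A \emph{$d$-round} is a round that starts in a nonterminal state of priority $d$. Let $W^n$ agree with $W$ on plays with fewer than $n$ $d$-rounds. It gives every other play to P1 if $d$ is even, and to P2 if $d$ is odd.

\begin{proposition}\label{prop:public}
Every game with a public parity goal has the following properties.
\begin{enumerate}
\item[(a)] It has a value $V$.
\item[(b)] The values $V^n$ for the goals $W^n$ converge uniformly to $V$ on $S\times\Delta$.
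\item[(c)] For every $\eps>0$, every vector feasible for $V$ is the promise of an $\eps$-certificate.
\end{enumerate}
\end{proposition}

\begin{proof}
The map $q\mapsto\uV(s,qm)$ is subadditive. Indeed, given strategies $\tau^1,\tau^2$ for $q^1,q^2$, type $j$ can use $\tau^k$ with probability proportional to $q^k(j)$, and the payoffs then add. The map is also homogeneous. So a subgradient at $q=\mathbf 1$ is a feasible vector $z$ with
\begin{equation}\label{eq:subgrad}
\textstyle\sum_jz(j)=\uV(s,m).
\end{equation}
The same holds for a pointwise limit of upper values. We now use induction on the rank. If no nonterminal state of priority $d$ lies on a cycle, then $W^n=W$ for $n>|S|$, and (b) follows from (a).

\textbf{Basis.} In rank $0$, every play reaches a terminal state within $|S|$ rounds. Treating the vertices of the polytopes as pure actions gives a finite game, so (a) holds. Let $z$ be feasible. Consider the matrix game in which P1 picks a pure strategy, P2 picks a type $j$ and a pure strategy for it, and the payoff is $Q_j(W)-z(j)$, with $Q_j$ as in Lemma~\ref{lem:sound}. Its value is $\min_{q\in\dist J}(V(s,qm)-\ip qz)\ge0$. Let $\sigma$ be optimal in it. Below the root, let $z_h(j)$ be the minimum of $\sum_{\theta\in j}m_h(\theta)\Pr_\theta(W\mid h)$ over the continuations of type $j$. With $e_h=0$, this is a certificate.

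\textbf{Inductive step.} Let $d$ be the largest priority of a nonterminal state on a cycle. Add a counter of $d$-rounds that stops at $n$, and make the states with counter $n$ terminal, with priority $d$. This presents $W^n$ as a parity goal of smaller rank without changing the histories. So (a) and (c) hold for $W^n$.

\emph{Case I: $d$ is even.} The functions $V^n$ decrease to a limit $V^\infty\ge\uV$. They are $1$-Lipschitz, so the convergence is uniform. Let $z$ be feasible for $V^\infty$. Put $\eps_k=2^{-k}\eps/6$ for $k\ge0$, and choose $n_k\ge1$ with $\|V^{n_k}-V^\infty\|_\infty\le\eps_k$.

We build a certificate in phases. Phase $k$ begins with a promise that is feasible for $V^\infty$, and phase $0$ begins with $z$. The promise is also feasible for $V^{n_k+1}$, so it has an $\eps_k$-certificate for $W^{n_k+1}$. Follow that certificate until one $d$-round has been completed, say at $h$. Its restriction to the histories extending $h$ is an $\eps_k$-certificate for $W^{n_k}$ from $(s_h,m_h)$. By Lemma~\ref{lem:sound} and the choice of $n_k$, the vector
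\[
z_h-2\eps_k|m_h|\mathbf 1
\]
is feasible for $V^\infty$ at $(s_h,m_h)$. Begin phase $k+1$ at $h$ with this promise. At $h$ itself, keep the old label $z_h$ and add $2\eps_k$ to the new label $e_h$.

Conditions (C1) and (C2) are preserved, and the errors sum to at most $\sum_k3\eps_k=\eps$. A play outside $W$ has finitely many $d$-rounds, so it has a last phase $k$. Its suffix in that phase lies outside $W$ and has no $d$-round, so it lies outside $W^{n_k+1}$. This gives (C4). Applying \eqref{eq:subgrad} to $V^\infty$ and then Lemma~\ref{lem:sound}, we get $\lV\ge V^\infty\ge\uV$. All three assertions follow.

\emph{Case II: $d$ is odd.} Exchange the players and add $1$ to every priority. Case I then gives (a) and (b). Let $z$ be feasible for $V$, and choose $n$ with $\|V^n-V\|_\infty\le\eps/2$. The vector $z-\frac\eps2|m|\mathbf 1$ is feasible for $V^n$, so it has an $\frac\eps2$-certificate for $W^n\subseteq W$. Replace the root label by $z$, and add $\eps/2$ to $e_s$. Feasibility gives $z(j)\le m(j)$, so the result is an $\eps$-certificate for $W$.
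\end{proof}

\begin{corollary}\label{cor:synth}
Suppose that the values of rational games with public parity goals can be computed to any precision at rational priors. Then Problem~\ref{prob} can be solved for these games.
\end{corollary}

\begin{proof}
By Lipschitz continuity, values can then be approximated uniformly on $\Delta$. Search for a rational $z$ with $\min_{q\in\dist J}(V(s,qp)-\ip qz)>0$ and $\sum_jz(j)>V(s,p)-\eps/2$. Such a vector exists by \eqref{eq:subgrad}, and both inequalities can be confirmed in finite time.

Apply the construction above with error $\eps/(2|J|)$. Its basis is a rational linear program followed by backward induction. The integers $n_k$ and $n$ can be found by searching until $\|V^n-V\|_\infty$ is confirmed to be small enough. All weights and promises stay rational. The action and labels at any history therefore result from finitely many recursive calls of smaller rank. By Lemma~\ref{lem:sound}, the resulting program guarantees $V(s,p)-\eps$.
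\end{proof}

\section{Computing the Value for Public Goals}\label{sec:value}

\subsection{Discounted Games}

Let the priorities lie in $\{1,\dots,d\}$. Put $g_s=1$ if $s$ has even priority, and $g_s=0$ otherwise. For $\lambda\in\R_+^d$, let $\lambda_s$ be the coordinate indexed by the priority of $s$. In the game $\game_\lambda$, a round from a nonterminal state $s$ is diverted with probability $\lambda_s/(1+\lambda_s)$, to $\top$ if $g_s=1$ and to $\bot$ otherwise. By Proposition~\ref{prop:public}, this game has a value $V_\lambda$.

We say that a statement holds \emph{for small $\lambda$} if it holds under the quantifiers
\[
\exists t_d>0\ \ \forall\lambda_d\in(0,t_d)\ \cdots\ \exists t_1>0\ \ \forall\lambda_1\in(0,t_1).
\]
If two statements hold for small $\lambda$, then so does their conjunction.

\begin{lemma}\label{lem:limit}
For every $\gamma>0$, we have $\|V_\lambda-V\|_\infty\le\gamma$ for small $\lambda$.
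\end{lemma}

\begin{proof}
Fix $k$ and positive $\lambda_{k+1},\dots,\lambda_d$, and set $\lambda_1=\dots=\lambda_{k-1}=0$. Let $\game'$ be the game with $\lambda_k=0$, and let $V'$ be its value. By the triangle inequality, it suffices to show that $V_\lambda\to V'$ uniformly as $\lambda_k\to0$.

Under any strategies, nonterminal states of priority above $k$ are almost surely visited finitely often. We may therefore change their priorities to $0$ and apply Proposition~\ref{prop:public}(b) to $\game'$, with $k$ in place of $d$. Let $k$ be even. Diverting $k$-rounds can only help P1. A play outside $W^n$ has fewer than $n$ such rounds, so it is diverted in one of them with probability at most $n\lambda_k$. Hence $V'\le V_\lambda\le (V')^n+n\lambda_k$ on $S\times\Delta$. Let $\lambda_k\to0$ and then $n\to\infty$. The odd case is symmetric.
\end{proof}

A \emph{move} at $s$ is a pair $x\in\prod_iX(s,i)$, $y\in\prod_jY(s,j)$. The set of moves does not depend on the belief. An \emph{outcome} $o=(a,b,s_o)$ of a move has the likelihood vector
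\[
c_o(\theta)=x_{i(\theta)}(a)\,y_{j(\theta)}(b)\,T_\theta(s_o\mid s,a,b),\qquad\text{so that}\quad\textstyle\sum_oc_o=\mathbf 1 .
\]
At the belief $p$ it has probability $q_o(p)=\ip{c_o}p$ and, if this is positive, the posterior $p^o=c_o\odot p/q_o(p)$. Note that $\sum_oq_o(p)\,p^o=p$. For a continuous $u:S\times\Delta\to\R$, define
\[
H_\lambda u(s,p)=\lambda_s\big(g_s-u(s,p)\big)+\max_x\min_y\sum_oq_o(p)\big(u(s_o,p^o)-u(s,p)\big).
\]
We call $u(s_o,p^o)-u(s,p)$ an \emph{increment} of $u$. If $u-u'$ attains its maximum $\mu$ over $S\times\Delta$ at $(s,p)$, then comparing increments gives
\begin{equation}\label{eq:touch}
H_\lambda u(s,p)\le H_\lambda u'(s,p)-\lambda_s\mu .
\end{equation}

\begin{lemma}\label{lem:shapley}
$H_\lambda V_\lambda=0$.
\end{lemma}

\begin{proof}
This is clear at terminal states. At any other state, let
\[
R(x,y)=\Big(\lambda_sg_s+\sum_oV_\lambda(s_o,c_o\odot p)\Big)\Big/(1+\lambda_s).
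\]
Against a strategy that starts with $x$, P2 can pick any $y$ and then play almost optimally for the weights $c_o\odot p$ after each outcome. So $V_\lambda(s,p)\le\max_x\min_yR$. Symmetrically, $V_\lambda(s,p)\ge\min_y\max_xR$. Since $\max\min\le\min\max$, equality holds throughout. Rearranging gives the claim.
\end{proof}

\subsection{Barriers}

Lemma~\ref{lem:limit} gives no rate of convergence, so it does not tell us which $\lambda$ to use. We will identify the limit by local tests. In this subsection and the next, $|\Theta|\ge2$.

\begin{definition}[Barrier]
A \emph{test function} is a map $\varphi:S\times\Delta\to\R$ such that each $\varphi(s,\cdot)$ has the form $P_0+\max(P_1,0)-\max(P_2,0)$ for polynomials $P_0,P_1,P_2$. For $\kappa\in\R^S$, write $(\varphi+\kappa)(s,p)=\varphi(s,p)+\kappa(s)$.

Let $B\subseteq\Delta$ be an open ball. The pair $(\varphi,B)$ is a \emph{barrier} if, for every $\gamma>0$, the following holds for small $\lambda$: there is $\kappa$ with $\|\kappa\|_\infty\le\gamma$ and $H_\lambda(\varphi+\kappa)\le0$ on $S\times B$. A continuous function $u$ \emph{respects} the barrier if
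\begin{equation}\label{eq:respect}
\max_{S\times\Delta}(u-\varphi)\le\max\Big\{0,\ \max_{S\times(\Delta\setminus B)}(u-\varphi)\Big\}.
\end{equation}
\end{definition}

The \emph{parameters} of a barrier are its coefficients, center and radius. For a rational game and a fixed degree, being a barrier is a first-order property of the parameters. By Tarski's theorem, the barriers with algebraic parameters can be enumerated, and they are dense among the barriers of each degree.

Next we regularize the value. For $0<\delta\le1/8$ and $\alpha\in\R_+^\Theta$, put $\chi_\alpha(\theta)=(\alpha(\theta)-1)^2/(2\delta)+\delta/2$, so that $\chi_\alpha(\theta)\ge|\alpha(\theta)-1|$. Define
\[
V^{+\delta}(s,m)=\inf_\alpha\big[V(s,\alpha\odot m)+\ip{\chi_\alpha}m\big],\qquad
V^{-\delta}(s,m)=\sup_\alpha\big[V(s,\alpha\odot m)-\ip{\chi_\alpha}m\big].
\]
Define $V_\lambda^{\pm\delta}$ in the same way from $V_\lambda$. Let $\beta(p)=\sum_\theta1/p(\theta)$.

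\begin{lemma}\label{lem:reg}
On $S\times\Delta$, the following hold.
\begin{enumerate}
\item[(a)] $V-\delta/2\le V^{-\delta}\le V\le V^{+\delta}\le V+\delta/2$, and $V^{\pm\delta}$ are $2$-Lipschitz. The same is true for $V_\lambda$, and $\|V_\lambda^{\pm\delta}-V^{\pm\delta}\|_\infty\le2\|V_\lambda-V\|_\infty$.
\item[(b)] On the interior of $\Delta$, $V^{-\delta}(s,\cdot)+2\beta/\delta$ is convex and $V^{+\delta}(s,\cdot)-2\beta/\delta$ is concave.
\item[(c)] $H_\lambda V_\lambda^{+\delta}\le0\le H_\lambda V_\lambda^{-\delta}$.
\item[(d)] $V^{-\delta}$ respects every barrier.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The inequalities follow from the Lipschitz property of $V$ and the choice $\alpha=\mathbf 1$. If $|\alpha(\theta)-1|>2\delta$, then resetting $\alpha(\theta)$ to $1$ saves at least as much penalty as it changes $V$. So both extrema are attained in the box $\|\alpha-\mathbf 1\|_\infty\le2\delta$. On this box $\alpha\le5/4$ and $\chi_\alpha\le5/16$, which gives the remaining bounds.

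(b) For interior $p$, substitute $n=\alpha\odot p$:
\[
V^{+\delta}(s,p)=\frac\delta2+\min_{n\in[0,2]^\Theta}\Big[V(s,n)+\sum_\theta\frac{(n(\theta)-p(\theta))^2}{2\delta\,p(\theta)}\Big].
\]
After subtracting $2\beta/\delta$, the bracket is an affine function of $p$ plus $\sum_\theta(n(\theta)^2-4)/(2\delta p(\theta))$. This is concave, and so is the minimum. The other case is symmetric.

(c) Let $u_\alpha(s,m)=V_\lambda(s,\alpha\odot m)+\ip{\chi_\alpha}m$. Apply Lemma~\ref{lem:shapley} in homogeneous form at $\alpha\odot p$, and use $\sum_oc_o=\mathbf 1$. This gives
\[
H_\lambda u_\alpha(s,p)=\lambda_s\big(g_s(1-|\alpha\odot p|)-\ip{\chi_\alpha}p\big)\le0 .
\]
At each point, some $u_\alpha$ touches $V_\lambda^{+\delta}$ from above. So \eqref{eq:touch} with $\mu=0$ gives the first inequality. The second is symmetric.

(d) Take $\lambda$ with positive coordinates and $\kappa$ with $H_\lambda(\varphi+\kappa)\le0$ on $S\times B$. By (c) and \eqref{eq:touch}, the function $V_\lambda^{-\delta}-\varphi-\kappa$ cannot attain a positive global maximum in $S\times B$. So \eqref{eq:respect} holds for $V_\lambda^{-\delta}$ and $\varphi+\kappa$. By Lemma~\ref{lem:limit}, we can make $\|\kappa\|_\infty$ and $\|V_\lambda^{-\delta}-V^{-\delta}\|_\infty$ arbitrarily small at the same time.
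\end{proof}

\subsection{The Comparison Principle}

The next lemma is the core of the proof. It supplies a barrier at almost every belief. Fix $0<\eps\le1/8$, and put
\[
\psi(t)=t-\eps t^2+2\eps,\qquad w=\psi\circ V^{+\eps},\qquad w_\lambda=\psi\circ V_\lambda^{+\eps}.
\]
The arguments of $\psi$ lie in $[0,9/8]$, where $0<\psi'\le1$. Hence $V\le w\le V+3\eps$. On this interval $\psi$ is the minimum of its tangent lines, whose slopes lie in $(0,1]$. So $w(s,\cdot)-2\beta/\eps$ is concave, by Lemma~\ref{lem:reg}(b).

\begin{lemma}\label{lem:local}
Almost every interior point $p_0$ of $\Delta$ has the following property. For every $\eta\in(0,1/20]$ and every affine function $\ell$ with $\ell(p_0)=0$, there is a barrier $(\varphi,B)$, with $B$ centered at $p_0$, such that for all $s$ and $p$,
\[
\varphi(s,p_0)=w(s,p_0),\qquad \varphi(s,p)\ge w(s,p)+\ell(p)-4\eta\|p-p_0\|^2 .
\]
\end{lemma}

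\begin{proof}
\textbf{Step 1: the choice of $p_0$.} At almost every $p_0$, each $w(s,\cdot)$ has a second-order Taylor polynomial $P_s$, and $p_0$ is a density point of each set $\{w(s,\cdot)=w(s',\cdot)\}$ that contains it. Fix such a point. Then
\begin{equation}\label{eq:tie}
w(s,p_0)=w(s',p_0)\quad\Longrightarrow\quad P_s=P_{s'} .
\end{equation}
Otherwise, the lowest-order part of $P_s-P_{s'}$ at $p_0$ would dominate all other terms on an open cone. Then $w(s,\cdot)$ and $w(s',\cdot)$ would differ on that cone near $p_0$, contradicting density.

\textbf{Step 2: a strict inequality.} We claim that for every $(s,p)$ and $x$ there is $y$ such that the increments $D_o$ of $w_\lambda$ satisfy
\begin{equation}\label{eq:strict}
\lambda_s\big(g_s-w_\lambda(s,p)+\eps\big)+\sum_oq_o(p)\,(D_o+\eps D_o^2)\le0 .
\end{equation}
Let $t=V_\lambda^{+\eps}(s,p)$, and let $D'_o$ be the increments of $V_\lambda^{+\eps}$. By Lemma~\ref{lem:reg}(c), some $y$ gives $\sum_oq_oD'_o\le\lambda_s(t-g_s)$. We have $D_o=\psi'(t)D'_o-\eps(D'_o)^2$ and $|D_o|\le|D'_o|$, so $D_o+\eps D_o^2\le\psi'(t)D'_o$. The left side of \eqref{eq:strict} is therefore at most
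\[
\lambda_s\big(g_s-\psi(t)+\eps+\psi'(t)(t-g_s)\big)=\lambda_s\eps\,(2tg_s-t^2-1)\le0 .
\]

\textbf{Step 3: the test function.} Write $w(s,p)=P_s(p)+R_s(p)\|p-p_0\|^2$, where $R_s$ is continuous on $\Delta$ and $R_s(p_0)=0$. Choose a polynomial $\tilde R_s$ with $\|\tilde R_s-R_s\|_\infty<\eta/2$. The function
\[
\hat R_s=\max(\tilde R_s-\eta/2,0)-\max(-\tilde R_s-\eta/2,0)
\]
is within $\eta$ of $R_s$ and vanishes near $p_0$. Put $\varphi_0(s,p)=P_s(p)+(\hat R_s(p)-2\eta)\|p-p_0\|^2$. This is a Lipschitz test function, and
\begin{equation}\label{eq:sandwich}
w-3\eta\|p-p_0\|^2\le\varphi_0\le w-\eta\|p-p_0\|^2 .
\end{equation}
On some ball $B_0$ around $p_0$, each $\varphi_0(s,\cdot)$ is a polynomial of degree at most two. By \eqref{eq:tie}, states with the same value $w(s,p_0)$ have the same polynomial. Set
\[
\varphi=\varphi_0+\ell-\eta\|p-p_0\|^2 .
\]
This function satisfies the two relations in the lemma. It remains to find $B$.

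\textbf{Step 4: changing the belief under a fixed move.} Let $f=\varphi_0+\kappa$ with $\kappa\in\R^S$. Fix a state $s$ and a move. Write $D_o(p)=f(s_o,p^o)-f(s,p)$ and
\[
E_1(p)=\sum_oq_o(p)D_o(p),\quad E_2(p)=\sum_oq_o(p)D_o(p)^2,\quad E_3(p)=\sum_oq_o(p)\|p^o-p\|^2 .
\]
We claim that there are $C>0$ and $\rho_1\in(0,1/2]$, independent of $s$, of the move and of $\kappa$, such that
\begin{equation}\label{eq:shift}
|E_1(p)-E_1(\tilde p)|\le C\,\|p-\tilde p\|\,\big(E_2(\tilde p)+E_3(p)\big)
\end{equation}
whenever $\|\kappa\|_\infty\le\rho_1$ and $p,\tilde p$ are within $\rho_1$ of $p_0$. All implicit constants below have the same independence.

Discard the outcomes with $c_o=0$. Write $c_o=\bar c_o(\mathbf 1-\nu_o)$ with $\bar c_o=\max_\theta c_o(\theta)$. The vector $\nu_o\in[0,1]^\Theta$ has a zero coordinate. Let $t_o$ be its largest coordinate. Then
\[
q_o(p)=\bar c_o\,(1-\ip{\nu_o}p),\qquad
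p^o(\theta)-p(\theta)=p(\theta)\,\frac{\ip{\nu_o}p-\nu_o(\theta)}{1-\ip{\nu_o}p}.
\]
Near $p_0$, the coordinates of $p$ are bounded away from zero, and hence so is the denominator. It follows that:
\begin{itemize}
\item $q_o(p)$ is within constant factors of $\bar c_o$ and has Lipschitz constant $O(\bar c_ot_o)$ in $p$;
\item $p^o-p$ has norm within constant factors of $t_o$ and has Lipschitz constant $O(t_o)$ in $p$.
\end{itemize}
In particular, $\sum_o\bar c_ot_o^2=O(E_3(p))$.

Let $P$ be the polynomial that equals $\varphi_0(s,\cdot)$ on $B_0$. Since $\sum_oq_o(p)(p^o-p)=0$, we have $E_1=\sum_oL_o$, where
\[
L_o(p)=q_o(p)\big(D_o(p)-\ip{\nabla P(p)}{p^o-p}\big).
\]
It suffices to show that each $L_o$ has Lipschitz constant $O(\bar c_ot_o^2+\bar c_oD_o(\tilde p)^2)$. Each has Lipschitz constant $O(\bar c_o)$, because $\varphi_0$ is Lipschitz and $\kappa$ is bounded.

Choose $t_*>0$ and $\rho_1$ so small that $t_o\le t_*$ has two consequences for all $p$ within $\rho_1$ of $p_0$. First, $p$ and $p^o$ lie in $B_0$. Second, if $w(s_o,p_0)\ne w(s,p_0)$, then $|D_o(p)|\ge\frac12|w(s_o,p_0)-w(s,p_0)|$. There are three cases.
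\begin{itemize}
\item If $t_o>t_*$, then $\bar c_o=O(\bar c_ot_o^2)$.
\item If $t_o\le t_*$ and $w(s_o,p_0)\ne w(s,p_0)$, then $\bar c_o=O(\bar c_oD_o(\tilde p)^2)$.
\item Otherwise $\varphi_0(s_o,\cdot)=P$ on $B_0$. With $k_o=\kappa(s_o)-\kappa(s)$, we get
\[
L_o(p)=q_o(p)\Big(\tfrac12\ip{\nabla^2P\,(p^o-p)}{p^o-p}+k_o\Big).
\]
This has Lipschitz constant $O(\bar c_ot_o^2+\bar c_ot_o|k_o|)$. Since $|k_o|\le|D_o(\tilde p)|+O(t_o)$, we have $t_o|k_o|=O(t_o^2+D_o(\tilde p)^2)$.
\end{itemize}
This proves \eqref{eq:shift}.

\textbf{Step 5: the barrier.} Let $B$ be the open ball of radius $\rho\le\rho_1$ around $p_0$. Take $\rho$ so small that $2C\rho\le\min(\eps,\eta)$, and that $\varphi(s,p)\ge\varphi_0(s,\tilde p)-\eps$ for all $s$ and all $p,\tilde p\in B$.

Given $\lambda$, set $\kappa(s)=\min_p(w_\lambda-\varphi_0)(s,p)$, and let $\tilde p_s$ attain the minimum. By \eqref{eq:sandwich},
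\[
|\kappa(s)|\le\|w_\lambda-w\|_\infty,\qquad \eta\|\tilde p_s-p_0\|^2\le2\|w_\lambda-w\|_\infty .
\]
Let $\gamma>0$. By Lemmas~\ref{lem:limit} and \ref{lem:reg}(a), for small $\lambda$ we have $\|\kappa\|_\infty\le\min(\gamma,\rho_1)$ and $\tilde p_s\in B$ for every $s$.

Fix such a $\lambda$, a state $s$ and a choice $x$. Take $y$ from \eqref{eq:strict} at $(s,\tilde p_s)$. The function $f=\varphi_0+\kappa$ lies below $w_\lambda$ and equals it at $(s,\tilde p_s)$. So its increments there are at most those of $w_\lambda$. They are at least $-3$, because $-1\le f\le2$. The map $t\mapsto t+\eps t^2$ increases on $[-4,\infty)$, so
\begin{equation}\label{eq:attouch}
\lambda_s\big(g_s-f(s,\tilde p_s)+\eps\big)+E_1(\tilde p_s)+\eps E_2(\tilde p_s)\le0 .
\end{equation}
Now use the same move at any $p\in B$. The expected increment of $\varphi+\kappa$ is $E_1(p)-\eta E_3(p)$. By \eqref{eq:shift} and the choice of $\rho$, this is at most $E_1(\tilde p_s)+\eps E_2(\tilde p_s)$. Also $(\varphi+\kappa)(s,p)\ge f(s,\tilde p_s)-\eps$. Since $x$ was arbitrary, \eqref{eq:attouch} gives $H_\lambda(\varphi+\kappa)(s,p)\le0$.
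\end{proof}

\begin{proposition}[Comparison Principle]\label{prop:compare}
Let the game be rational, and let $u:S\times\Delta\to\R$ be continuous. Suppose that, for some $\delta>0$,
\begin{enumerate}
\item[(i)] $u(s,\cdot)+2\beta/\delta$ is convex on the interior of $\Delta$ for every $s$;
\item[(ii)] $u\le V$ on $S\times\partial\Delta$;
\item[(iii)] $u$ respects every barrier with algebraic parameters.
\end{enumerate}
Then $u\le V$.
\end{proposition}

\begin{proof}
Suppose not. For a small enough $\eps$, the function $F(p)=\max_s(u-w)(s,p)$ has a positive maximum $\mu$. We have $F\le0$ on $\partial\Delta$, and $F+(2/\delta+2/\eps)\beta$ is convex in the interior. Put $\eta=\min(\mu,1)/20$ and $F_1(p)=F(p)+5\eta\|p\|^2$.

Let $Z$ be the set of points that maximize $F_1+\ip\xi\cdot$ over $\Delta$ for some vector $\xi$ parallel to $\Delta$ with $\|\xi\|\le\eta$. On $Z$ we have $F\ge\mu-7\eta>0$, so $Z$ is a compact subset of the interior.

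We show that $Z$ has positive measure, following Jensen's lemma. For some $K>0$, the function $F_1+K\|\cdot\|^2$ is convex on a convex neighborhood of $Z$. Let $p,p'\in Z$ correspond to $\xi,\xi'$. An affine function of slope $-\xi$ touches $F_1$ from above at $p$, so $-\xi$ is the only subgradient of $F_1+K\|\cdot-p\|^2$ at $p$. Thus, for $v$ in the neighborhood,
\begin{align*}
F_1(p)-\ip\xi{v-p}-K\|v-p\|^2\le F_1(v)&\le F_1(p')-\ip{\xi'}{v-p'}\\
&\le F_1(p)-\ip\xi{p'-p}-\ip{\xi'}{v-p'} .
\end{align*}
Hence $\ip{\xi'-\xi}{v-p'}\le K\|v-p\|^2$. Take $v=p+t(\xi'-\xi)$, with a fixed $t\in(0,1/(2K)]$ small enough that $v$ stays in the neighborhood. This yields $\|\xi'-\xi\|\le2\|p-p'\|/t$. So $p\mapsto\xi$ is a Lipschitz map from $Z$ onto a ball of the same dimension as $\Delta$, and $Z$ is not null.

Choose $p_0\in Z$ at which Lemma~\ref{lem:local} holds. The maximality at $p_0$ can be written as
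\[
F(p)\le F(p_0)+\ell(p)-5\eta\|p-p_0\|^2\qquad(p\in\Delta),
\]
with $\ell$ affine and $\ell(p_0)=0$. The barrier $(\varphi,B)$ given by the lemma then satisfies
\[
(u-\varphi)(s,p)\le F(p_0)-\eta\|p-p_0\|^2,\qquad \max_s(u-\varphi)(s,p_0)=F(p_0)>0 .
\]
So $u$ violates \eqref{eq:respect}. The violation persists under small changes of the parameters, and barriers with algebraic parameters are dense. This contradicts (iii).
\end{proof}

\subsection{The Algorithm}

\begin{theorem}\label{thm:value}
The value of a rational game with a public parity goal can be computed to any precision at every state and rational prior.
\end{theorem}

\begin{proof}
We use induction on $|\Theta|$. If $|\Theta|=1$ and $\lambda$ is positive, then $V_\lambda\in\R^S$ is the only solution of $H_\lambda u=0$, by \eqref{eq:touch}. Lemma~\ref{lem:limit} then gives a first-order definition of $V$, and Tarski's theorem applies.

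Let $|\Theta|\ge2$. A prior in $\partial\Delta$ defines a game with fewer worlds, so $V$ is computable at rational boundary points. Let $\mathcal L$ be the compact set of functions $S\times\Delta\to[-1,1]$ that are $2$-Lipschitz in $p$. We can compute finite nets of $\mathcal L$ of any accuracy. For each state, take the functions $\min_k(v_k+2|p-p_k|)$, truncated to $[-1,1]$, where the $p_k$ form a fine rational grid and the $v_k$ range over a fine finite set of rationals.

Fix a rational $\delta\in(0,1/8]$. For $u\in\mathcal L$, conditions (i)--(iii) of Proposition~\ref{prop:compare} amount to an effectively enumerable list of inequalities $\Phi_k(u)\le0$. These are midpoint convexity at rational interior points, $u\le V$ at rational boundary points, and \eqref{eq:respect} for the algebraic barriers. Each $\Phi_k$ is $2$-Lipschitz for $\|\cdot\|_\infty$ and can be evaluated to any precision on the members of our nets.

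Consider Algorithm~\ref{alg}. By Lemma~\ref{lem:reg}, $V^{-\delta}$ belongs to $\mathcal L$ and satisfies every inequality. A nearest member of the net has $\Phi_k\le2/N$ for all $k$, so it is not removed. The output is therefore at least $V^{-\delta}(s,p)+\delta/2\ge V(s,p)$.

Every member that remains has $\Phi_k\le4/N$ for $k\le N$. As $N\to\infty$, any uniform limit of such members satisfies all the inequalities, so it is at most $V$ by Proposition~\ref{prop:compare}. Since $\mathcal L$ is compact, the upper limit of the outputs is at most $V(s,p)+\delta/2$.

Running over all $\delta$ and $N$ thus enumerates upper bounds whose infimum is $V(s,p)$. The game with the players exchanged has value $1-V(s,p)$, so the same procedure enumerates lower bounds whose supremum is $V(s,p)$. Stop when an upper bound and a lower bound are close enough.
\end{proof}

\begin{algorithm}[t]
\caption{An upper bound on $V(s,p)$}\label{alg}
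\begin{algorithmic}[1]
\Function{UpperBound}{$\game,s,p,\delta,N$}
\State $\mathcal N\gets$ a finite $(1/N)$-net of $\mathcal L$
\For{$u\in\mathcal N$ and $k=1,\dots,N$}
\State estimate $\Phi_k(u)$ within $1/N$, and remove $u$ if the estimate exceeds $3/N$
\EndFor
\State \Return $\max_{u\in\mathcal N}u(s,p)+1/N+\delta/2$
\EndFunction
\end{algorithmic}
\end{algorithm}

\section{Consequences and Limits}\label{sec:cons}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Construct the claim game $\game^*$, which is rational and has a public parity goal. It has a value by Proposition~\ref{prop:public}, and this value equals $\lV_\game(s,p)$ by Proposition~\ref{prop:claim}. Theorem~\ref{thm:value} approximates it. Corollary~\ref{cor:synth} gives a program for an $\eps$-optimal strategy in $\game^*$, and Proposition~\ref{prop:claim} converts it into one for $\game$. For the upper value, exchange the players and replace $r$ by $1-r$.
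\end{proof}

Kulkarni and Fu measure the value of deception by counting the states that it turns into winning ones. A counterpart for a wary opponent is the drop in $\lV(s,p)$ when P2 is also told P1's type. This is the difference of two lower values, so it can be computed to any precision. The theorem also has a consequence that involves no prior.

\begin{corollary}\label{cor:multi}
Take finitely many rational transition laws $T_\theta$ on one finite concurrent game graph with public states and actions, an $\omega$-regular goal $W_\theta$ for each, and a state $s$. The set
\[
\mathcal A=\big\{z\in[0,1]^\Theta:\ \exists\sigma\ \forall\theta\ \forall\tau\quad \Pr\nolimits^{\sigma,\tau}_{s,\theta}(W_\theta)\ge z(\theta)\big\}
\]
can be effectively approximated to any precision in Hausdorff distance.
\end{corollary}

\begin{proof}
Let P1 have one type, and let P2 know $\theta$. The set $\mathcal A$ is convex, because P1 can mix strategies, and it is downward closed in the cube. Since P2 replies separately in each world, the support function of $\mathcal A$ in the direction $m$ is $\lV(s,m_+)$, where $m_+$ is the positive part of $m$. Theorem~\ref{thm:main} approximates this Lipschitz function uniformly on the unit sphere. This determines $\mathcal A$ to any precision in Hausdorff distance.
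\end{proof}

Theorem~\ref{thm:main} fails if the hidden world may change during the play, even without P2 \cite{MHC}. The proof also uses public actions, and one might hope that Proposition~\ref{prop:public}(a) only needs each player to learn who has won. Shmaya \cite[Section~6]{Shm} asks whether this condition, which he calls eventual outcome monitoring, ensures a value. A weak almost-sure form of stochastic monitoring is known not to suffice \cite{AL}. The following example, inspired by the coordinated attack problem \cite{HM}, shows that the answer is no.

\begin{proposition}\label{prop:shmaya}
There is a turn-based game with private observations, finite action sets, perfect recall, no chance moves and an $\omega$-regular goal, in which each player's own observations determine the winner of every play, and yet $\lV\le1/2$ and $\uV=1$.
\end{proposition}

\begin{proof}
P2 first places a sensor secretly in a room $c\in\{0,1\}$. P1 starts outside both rooms. In each round she stays or moves, and her successive moves take her to rooms $0,1,0,1,\ldots$. P2 is told only when she enters room $c$. He then waits or strikes. A strike ends the game and the winner is announced: P2 wins if and only if P1 is in room $1-c$. If he never strikes, P1 wins if and only if she moves infinitely often. In that case she knows her own moves, and he sees infinitely many entries exactly when she wins. So both players learn the winner.

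\textbf{Upper value.} Fix $\tau$ and $\eps>0$. P1 chooses moving times $t_1<t_2<\cdots$ as follows. Given the first $n\ge0$ times, consider the schedule with only those moves. Choose $t_{n+1}$ so large that, under this schedule, a strike in round $t_{n+1}$ or later has probability at most $2^{-n}\eps$.

Under the infinite schedule, P2 can win only by a strike in some interval $[t_{n+1},t_{n+2})$, and only if move $n+1$ did not enter room $c$. His observations up to the strike are then those of the schedule with $n$ moves. So he wins with probability at most $\sum_n2^{-n}\eps=2\eps$.

\textbf{Lower value.} Fix $\sigma$ and $\eps>0$. P1 learns nothing before a strike, so $\sigma$ amounts to a random schedule that is independent of $c$. Let $K\le\infty$ be its number of moves, and let $K_N$ be the number made by round $N$. Choose $k$ with $\Pr(2k-1\le K<\infty)\le\eps$, and then $N$ with $\Pr(K=\infty,\ K_N<2k)\le\eps$.

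P2 picks $c$ uniformly. He strikes in round $N$ if he has seen at least $k$ entries, and otherwise he never strikes. If $K<2k-1$, he does not strike and he wins. If $K_N\ge2k$, he strikes for both values of $c$ and wins for one of them. So P1 wins with probability at most $1/2+2\eps$.
\end{proof}

\section{Conclusion}\label{sec:concl}

For finite rational games with a fixed hidden world and public states and actions, near-optimal strategies for $\omega$-regular goals can be synthesized. Both players may hide actions, knowledge of the dynamics and goals, and the game need not have a value. Approximate synthesis is therefore solvable under this kind of incomplete information, although it is unsolvable under general imperfect information.

We have not addressed exact comparisons of the lower value with a threshold, including whether it equals $1$. We also have no bound on the running time. A quantitative version of Step~1 of Lemma~\ref{lem:local} appears to be the main missing ingredient for such a bound.

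\end{document}
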